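# First order efficiency in analytic models of increasing dimension

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The index $\lambda$ of an analytic model, introduced by Skovgaard (1990), is a single number that bounds the standardized cumulants of all the log-likelihood differentials. Chapter 4 of that monograph derives first order likelihood theory on a fixed parameter space from the condition $\lambda\to0$, without any use of independence. Thus $\lambda^{-2}$ takes over the role of the sample size.

The definition of the index does not involve the dimension $p$, and we ask how many parameters a given index can carry. For which $p$ and $\lambda$ does every model admit efficient estimation of each linear function of its parameter? And does maximum likelihood achieve this?

The answer to the first question is that $p\lambda^2$ must tend to zero, and that nothing more is needed. In Section 5 we show that if $p\lambda^2$ is below an absolute constant, there is an estimator with bias $O(e^{-c/\lambda^2})$ whose mean squared error matrix is at most $1+Cp\lambda^2$ times the inverse Fisher information. This holds throughout a ball of radius $c/\lambda$. A non-linear normal regression in Section 6 shows that the order $p\lambda^2$ of the excess cannot be improved.

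The answer to the second question is no. In Section 7 we construct curved exponential families in which $p\lambda^2$ tends to zero, at the rate $(\log\log p/\log p)^{1/2}$, while one standardized coordinate of the local maximum likelihood estimator is not tight under any centering. Its distribution splits into two halves that drift apart.

Likelihood theory with increasing dimension was developed for exponential families by Haberman (1977) and Portnoy (1988). For $N$ independent observations, normality of the uncorrected estimator requires in general that $p^2/N\to0$; see also Spokoiny (2012), who does not assume independence. Bias correction extends this range:

- Lin, Su, Mou, Ding and Wainwright (2024) reach $p^{3/2}/N\to0$, up to logarithms, with the jackknife.
- Koltchinskii (2022) reaches $p\le N^\alpha$, $\alpha<1$, by iterating the bootstrap, given an accurate normal approximation to a preliminary estimator.
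- Chang and Kuchibhotla (2026) reach $p\log^2N=o(N)$ for analytic functions of a mean.

These authors require fewer moments or fewer derivatives than we do. Within analytic models our theorem gives the full range $p=o(N)$. It needs no sample to split or resample, no log-concavity and no Cramér condition.

The proof rests on the fact that certain complex Gaussian integrals do not vanish (Section 3). From this we deduce that the equation of unbiasedness can be solved in one step, with bounds free of the dimension (Section 4). The solution is obtained by duality, so its computation is not addressed. Nor do we determine the exact range in which maximum likelihood itself works.

## 2 Analytic models of arbitrary dimension

Consider a model $\{P_\beta\}$ with parameter in $\mathbf R^p$ and positive definite Fisher information $I(\beta_0)$. After an affine change of parameter, $\beta_0=0$ and $I(\beta_0)$ is the identity, so the Fisher information norm is the Euclidean norm $|\cdot|$. Let $D_k(\beta)$ be the $k$th differential of the log-likelihood. An omitted argument or subscript refers to $\beta=0$. The index is the smallest $\lambda$ such that

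$$|\operatorname{cum}\{D_{k_1}(v_1^{k_1}),\dots,D_{k_m}(v_m^{k_m})\}|\le(m-1)!\,\lambda^{k_1+\dots+k_m-2}\prod_jk_j!\,|v_j|^{k_j}\tag{2.1}$$

for all $m\ge2$, $k_j\ge1$ and $v_j\in\mathbf R^p$.

Unless otherwise stated, $c$ and $C$ are positive absolute constants that may change from line to line. The absolute constant $c_0\le1/4$ is chosen small enough for the proofs below.

**Conditions 2.1.**

*(A) The model is analytic at $0$, with index at most $\lambda$, where $\lambda>0$.*

*(B) $p\lambda^2\le c_0$.*

*(C) For $|\beta|\le c_0/\lambda$, the measure $P_\beta$ is defined and has density $\exp\{\sum_{k\ge1}D_k(\beta^k)/k!\}$ with respect to $P_0$.*

Condition (C) says that the log-likelihood equals its Taylor series on the ball. The index is constrained only at the centre.

Put $n=\lambda^{-2}$, which need not be an integer, and write $\beta=\sqrt n\,x$. Let $n\Phi(x)$ be the exponent in (C), and let $X_k$ be the term of degree $k$ in $\Phi$ minus its expectation.

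On $\mathbf C^p$ we write $x\cdot y=\sum x_jy_j$, without conjugation, and $B_r$ for the closed Euclidean ball of radius $r$. A function holomorphic on $B_r$ is understood to be continuous up to the boundary. The norm of a measure is its total variation. For a homogeneous polynomial $F$ of degree $k$, $\|F\|$ is the supremum of $|F|$ on the complex unit ball. Cauchy's inequality with radius $1/k$ gives

$$|\nabla F|\le ek\|F\|\quad\text{on the unit ball.}\tag{2.2}$$

Let $\mathcal H$ be the space of holomorphic functions on $B_{1/4}$ that vanish at $0$, with the supremum norm. Put $X=\sum X_k$ and $H=\sum4^{-k}\|X_k\|$, so that the norm of $X$ in $\mathcal H$ is at most $H$.

**Lemma 2.2.** *Assume Condition 2.1 (A). Then*

$$\mathrm E\,e^{ntH}\le e^{Cp+4nt^2},\qquad0\le t\le1/4.\tag{2.3}$$

*For $\mu\in\mathcal H^*$ with $\|\mu\|\le1/4$ we have $\mathrm E\,e^{n\mu(X)}=e^{nK(\mu)}$, where $K$ is holomorphic and $|K(\mu)|\le\|\mu\|^2$.*

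*Proof.* For real $x_j$, (2.1) gives

$$|\operatorname{cum}\{X_{k_1}(x_1),\dots,X_{k_m}(x_m)\}|\le(m-1)!\,n^{1-m}\prod|x_j|^{k_j}.$$

A symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach, 1938). Apply this to each $x_j$ in turn and separate real and imaginary parts. The bound then follows for complex $x_j$, with $2|x_j|$ in place of $|x_j|$.

For $x\in B_1$ the variable $2^{-k}\operatorname{Re}X_k(x)$ therefore has cumulant generating function at most $nt^2$ at the point $nt$, for $0\le t\le1/2$. By (2.2), $\|X_k\|$ is at most twice the maximum of $\operatorname{Re}X_k$ over a net of at most $(12k)^{2p}$ points. Hence

$$\mathrm E\exp(nt2^{-k}\|X_k\|)\le(12k)^{2p}e^{4nt^2},\qquad 0\le t\le1/4,$$

and Hölder's inequality with weights $2^{-k}$ gives (2.3).

The functional $\mu$ is represented by a measure on $B_{1/4}$ of norm $\|\mu\|$. Since $\sum2^{-k}=1$, the $m$th cumulant of $\mu(X)$ is at most $(m-1)!\,n^{1-m}\|\mu\|^m$ in modulus. Summing the cumulant series completes the proof. ∎

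Truncation errors will be controlled by the following consequence of (2.3), applied at the point $a/8$:

$$\mathrm E\{e^{ntH}1_{\{H>a\}}\}\le e^{Cp-na^2/32},\qquad0<a\le1,\quad0\le t\le a/32.\tag{2.4}$$

Let $[x]\in\mathcal H^*$ be evaluation at $x$; its norm is at most $4|x|$. Since densities integrate to one, $\Phi(x)=X(x)-K([x])$. This formula extends $\Phi$ to complex $x\in B_{1/16}$. We define $\mathrm E_xY=\mathrm E\{Ye^{n\Phi(x)}\}$ for such $x$ too. Then

$$\mathrm E_xe^{n\mu(X)}=\exp\big(n\{K([x]+\mu)-K([x])\}\big),\qquad|x|\le1/32,\quad\|\mu\|\le1/8.\tag{2.5}$$

Let $Z=\nabla\Phi(0)$ be the scaled score statistic, so that $|Z|\le4H$, and put

$$\kappa(x,\zeta)=n^{-1}\log\mathrm E_xe^{n\zeta\cdot Z},\qquad\tau(x)=\mathrm E_xZ,\qquad\mathcal I(x)=-\mathrm E_x\nabla^2\Phi(x).$$

Cauchy's inequalities on Euclidean balls do not involve the dimension. Hence (2.5) shows that, on balls of absolute radius, these functions are holomorphic and

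$$|\kappa(x,\zeta)-\tau(x)\cdot\zeta|\le C|\zeta|^2,\qquad|\tau(x)-x|\le C|x|^2,\qquad\|\mathcal I(x)-\mathrm{id}\|\le C|x|.\tag{2.6}$$

By the contraction principle, $\tau$ has a holomorphic inverse $g$ on a ball of absolute radius. Finally, differentiation of $\mathrm Ee^{n\Phi(x)}=1$ gives

$$\mathrm E_x\nabla\Phi(x)=0,\qquad n\mathrm E_x\{\nabla\Phi(x)\nabla\Phi(x)^T\}=\mathcal I(x).\tag{2.7}$$

For real $x$, therefore, $\mathcal I(x)=I(\beta)$.

## 3 Gaussian integrals with analytic exponents

Let $\gamma_\nu$ be the measure on $\mathbf C^p$ with density $(\nu/\pi)^pe^{-\nu|w|^2}$. Notice that an assumption $p\le\delta\nu$ also makes $\nu$ large, since $p\ge1$. We begin with a truncated form of the reproducing formula of Bargmann (1961).

**Lemma 3.1.** *If $p\le\nu/100$, $F$ is holomorphic on $B_1$ and $|y|\le1/2$, then*

$$\Big|\int_{B_1}F(w)e^{\nu y\cdot\bar w}\gamma_\nu(dw)-F(y)\Big|\le e^{-\nu/5}\sup_{B_1}|F|.$$

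*Proof.* Let $F_k$ be the homogeneous terms of $F$. Over the whole space $F_k$ is reproduced exactly. Polar coordinates show that the integral over $B_1$ is $\sum(1-\pi_k)F_k(y)$, where $\pi_k$ is the probability that a Gamma variable of shape $p+k$ exceeds $\nu$. Now $\pi_k\le2^{p+k}e^{-\nu/2}$, and so

$$\sum2^{-k}\pi_k\le\sum2^{-k}\pi_k^{1/2}\le4\cdot2^{p/2}e^{-\nu/4}\le e^{-\nu/5}.\qquad∎$$

For $V$ holomorphic on $B_6\times B_6$, with supremum norm $\|V\|_\infty$, define

$$G(V)=\int_{B_1}e^{\nu V(w,\bar w)}\gamma_\nu(dw).$$

The phase of the integrand may fluctuate by an amount that grows with $p$, so $G(V)$ is not obviously different from zero. For real exponents, Katsevich and Katsevich (2026) expand the logarithm of such integrals to any fixed order. Barvinok (2026) proves non-vanishing under hypotheses of a different kind. We use integration by parts, in the manner of the Schwinger–Dyson equations.

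**Lemma 3.2.** *There is an absolute constant $\delta_0\le1/400$ such that $G(V)\ne0$ whenever $p\le\delta_0\nu$ and $\|V\|_\infty\le\delta_0$. Let $\Lambda(V)=\nu^{-1}\log\{G(V)/G(0)\}$ be the continuous branch with $\Lambda(0)=0$. Then, for such exponents:*

*(1) $|\Lambda(V)-\Lambda(V')|\le C\|V-V'\|_\infty$.*

*(2) If $V$ and its gradient vanish at the origin, then $|\Lambda(V)|\le Cp/\nu$.*

*Proof.* In real coordinates $y\in\mathbf R^{2p}$, the function $V(w,\bar w)$ extends holomorphically to the ball $|y|\le4$ of $\mathbf C^{2p}$. Its homogeneous terms satisfy $\|V_j\|\le\delta_04^{-j}$. Write $L(F)=\int_{B_1}Fe^{\nu V}d\gamma_\nu$.

Let $F$ be homogeneous of degree $k\ge1$ in $y$, with $\|F\|\le1$. We claim that its Laplacian satisfies

$$\|\Delta F\|\le11k(k+2p).\tag{3.1}$$

Given a complex unit vector $y$, choose a real orthonormal basis $(e_j)$ such that the real and imaginary parts of $y$ lie in the span of $e_1,e_2$. For $j\le2$, Cauchy's inequality with radius $1/k$ gives $|\partial_j^2F(y)|\le2ek^2$. For $j>2$ we have $|y+te_j|^2=1+|t|^2$. The larger radius $k^{-1/2}$ is therefore available, and it gives $|\partial_j^2F(y)|\le4k$. This proves (3.1).

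Apply the divergence theorem to $e^{\nu V-\nu y\cdot y}\nabla F$ and use $y\cdot\nabla F=kF$. The result is

$$L(F)=\frac1{2k}L(\nabla V\cdot\nabla F)+\frac1{2\nu k}L(\Delta F)+R,$$

where the boundary term satisfies $|R|\le e^{\nu\delta_0}\nu^{p-1}e^{-\nu}/(p-1)!\le e^{-\nu/4}$.

Let $a_k$ be the supremum of $2^{-k}|L(F)|$ over such $F$, and put $a_0=|G(V)|$ and $a_{-1}=0$. By (2.2) and (3.1),

$$a_k\le\sum_{j\ge1}j2^j\|V_j\|\,a_{k+j-2}+\frac{2(k+2p)}\nu\,a_{k-2}+e^{-\nu/4}.\tag{3.2}$$

For $k\le\nu/8$ the coefficients on the right sum to at most $1/2$. The term $a_0$ occurs only for $k=j=1$ in the sum and for $k=2$ in the second term. For $k>\nu/8$ we have directly $a_k\le2^{-k}e^{\nu\delta_0}\le e^{-\nu/12}$. Consequently

$$\sup_{k\ge1}a_k\le C(\|V_1\|+p/\nu)|G(V)|+2e^{-\nu/12}.$$

Expanding any $W$ holomorphic on $B_6\times B_6$ in homogeneous terms, we obtain

$$|L(W)-W(0)G(V)|\le C\|W\|_\infty\{(\|V_1\|+p/\nu)|G(V)|+e^{-\nu/12}\}.\tag{3.3}$$

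Use (3.3) with exponent $tV$, $0\le t\le1$, and with $W=V$. It gives

$$\Big|\frac d{dt}G(tV)\Big|\le C\nu\delta_0\{|G(tV)|+e^{-\nu/12}\}.$$

Since $G(0)\ge1/2$, Gronwall's inequality yields $|G(V)|+e^{-\nu/12}\ge\frac12e^{-C\nu\delta_0}$. Thus $|G(V)|\ge e^{-\nu/24}$ if $\delta_0$ is small.

The last term of (3.3) can now be absorbed, so that

$$|L(W)/G(V)-W(0)|\le C\|W\|_\infty(\|V_1\|+p/\nu).$$

The ratio $L(W)/G(V)$ is the derivative of $\Lambda$ at $V$ in the direction $W$. Integration along line segments gives (1) and (2). ∎

We next deduce that kernels close to the Gaussian one on the logarithmic scale are almost positive semi-definite. The device is the passage to the contravariant symbol of Berezin (1972). For related positivity results in fixed dimension, see Catlin and D'Angelo (1999).

**Lemma 3.3.** *Let $p\le\delta_0\nu$, and let $\alpha$ be holomorphic on $B_7\times B_7$ with $|\alpha|\le\delta_0$ and $\alpha(x,\bar x)$ real. Then every complex measure $\rho$ on $B_{\delta_0}$ satisfies*

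$$\iint e^{\nu\{x\cdot\bar y+\alpha(x,\bar y)\}}\rho(dx)\bar\rho(dy)\ge-e^{-\nu/20}\|\rho\|^2.$$

*Proof.* For $w\in B_1$ put

$$u(w)=\int_{B_1}e^{\nu\alpha(w+v,\bar w-\bar v)}\gamma_\nu(dv).$$

The assumption implies $\overline{\alpha(x,y)}=\alpha(\bar y,\bar x)$, so the substitution $v\mapsto-v$ shows that $u(w)$ is real. By Lemma 3.2 it is non-zero. Both facts remain true when $\alpha$ is replaced by $t\alpha$, $0\le t\le1$. Hence $u(w)>0$.

For $x,y\in B_{\delta_0}$ we claim that

$$\Big|\int_{B_1}e^{\nu(x\cdot\bar w+y\cdot w)}u(w)\gamma_\nu(dw)-e^{\nu\{x\cdot y+\alpha(x,y)\}}\Big|\le e^{-\nu/20}.\tag{3.4}$$

In the double integral substitute $z=w+v$ and $z'=\bar w-\bar v$. The measure becomes $\gamma_{\nu/2}$ on $\mathbf C^{2p}$, and the integrand becomes

$$F(z,z')\,e^{(\nu/2)(x\cdot\bar z+y\cdot\bar z')},\qquad F(z,z')=e^{\nu\alpha(z,z')+(\nu/2)(x\cdot z'+y\cdot z)}.$$

The region of integration contains the unit ball of $\mathbf C^{2p}$. The rest of the region contributes at most $2^{2p}e^{-\nu/4+3\nu\delta_0}$. By Lemma 3.1 the ball contributes $F(x,y)$, with error at most $e^{-\nu/10+2\nu\delta_0}$. This proves (3.4).

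With $\bar y$ in place of $y$, the integral in (3.4) is a positive semi-definite kernel, because $u>0$. The lemma follows. ∎

## 4 The equation of unbiasedness

A statistic of the form $f(Z)=\int e^{n\zeta\cdot Z}\sigma(d\zeta)$ has expectation $\int e^{n\kappa(x,\zeta)}\sigma(d\zeta)$. We want to choose $\sigma$ so that this is a prescribed function of $x$, while $f$ stays bounded near the origin. After rescaling, the kernel takes the form

$$\Gamma(x,\zeta)=e^{\nu\{x\cdot\zeta+\eta(x,\zeta)\}},\qquad\eta(x,0)=0,\tag{4.1}$$

with $\eta$ small. Existence is proved by duality, as in Barankin (1949).

**Lemma 4.1.** *There are absolute constants $b,\delta_1\in(0,1)$ with the following property. Let $p\le\delta_1\nu$, and let $\eta$ in (4.1) be holomorphic on $B_6\times B_6$ with $|\eta|\le\delta_1$. For every $\phi$ holomorphic on $B_1$ with $|\phi|\le1$, there is a measure $\sigma$ on $B_1$ with $\|\sigma\|\le2$ and*

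$$\Big|\int\Gamma(x,\zeta)\sigma(d\zeta)-\phi(x)\Big|\le e^{-b\nu},\qquad x\in B_b.$$

*Proof.* Let $r=\delta_0/100$. For $x,y\in B_{7r}$, Lemma 3.2 applies to

$$V_{x,y}(w,w')=x\cdot w+y\cdot w'+\eta(x,w)+\overline{\eta(\bar y,\bar w')}.$$

If $\eta=0$, Lemma 3.1 gives $|\Lambda(V_{x,y})-x\cdot y|\le C/\nu$. For general $\eta$ define

$$\alpha(x,y)=\Lambda(V_{x,y})-x\cdot y+\nu^{-1}\log\{1-\tfrac12\phi(x)\overline{\phi(\bar y)}\}.$$

By Lemma 3.2 (1) and $1/\nu\le\delta_1$, we have $|\alpha|\le C\delta_1$. The function $\alpha$ is holomorphic, and it is real for $y=\bar x$. If $\delta_1$ is small, we may therefore use Lemma 3.3 in the variables $x/r$ and $y/r$, with parameter $r^2\nu$.

For a measure $\rho$ on $B_{r\delta_0}$ put $F_\rho(w)=\int\Gamma(x,w)\rho(dx)$. Let $\bar\gamma$ be $\gamma_\nu$ conditioned on $B_1$. Since $G(V_{x,\bar y})/G(0)=\int\Gamma(x,w)\overline{\Gamma(y,w)}\,\bar\gamma(dw)$, Lemma 3.3 states that

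$$\int|F_\rho|^2d\bar\gamma-\frac12\int|F_{\phi\rho}|^2d\bar\gamma\ge-e^{-r^2\nu/20}\|\rho\|^2.$$

By the mean value property, $\int F_{\phi\rho}\,d\bar\gamma=F_{\phi\rho}(0)=\int\phi\,d\rho$. With $b=r^2/80$ we conclude that

$$\Big|\int\phi\,d\rho\Big|\le2\sup_{B_1}|F_\rho|+2e^{-2b\nu}\|\rho\|$$

for every measure $\rho$ on $B_b$.

The right hand side is the support function of the set of continuous functions on $B_b$ that lie within $2e^{-2b\nu}$ of some $\int\Gamma(\cdot,\zeta)\sigma(d\zeta)$ with $\|\sigma\|\le2$. This set is convex and balanced. By the Hahn–Banach theorem $\phi$ belongs to its closure. Finally, $3e^{-2b\nu}\le e^{-b\nu}$ when $\delta_1$ is small. ∎

The bound on $\|\sigma\|$ controls $f$ only at the origin. To control it at another point we solve the equation again with that point as centre, and show that the two solutions almost agree. This is a quantitative form of the uniqueness of unbiased estimators based on a complete statistic.

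**Lemma 4.2.** *There is an absolute constant $\delta_2>0$ with the following property. Let $p\le\delta_2\nu$, and let $\eta$ in (4.1) be holomorphic on $B_{6/b}\times B_{6/b}$ with $|\eta|\le\delta_2$. Let $\phi:B_2\to\mathbf C^p$ be holomorphic with $|\phi|\le1$, and let $\sigma=(\sigma_1,\dots,\sigma_p)$ be obtained by applying Lemma 4.1 to its coordinates. Then*

$$f(z)=\int e^{\nu z\cdot\zeta}\sigma(d\zeta)$$

*satisfies $|f(z)|\le3$ for $|z|\le b^2/16$.*

*Proof.* Fix such a $z$ and a complex unit vector $v$. Apply Lemma 4.1 to $\eta(z+\cdot,\cdot)$ and $v\cdot\phi(z+\cdot)$, and call the resulting measure $\sigma'$. Then $\omega=v\cdot\sigma-e^{-\nu z\cdot\zeta}\sigma'$ satisfies

$$\|\omega\|\le4\sqrt p\,e^{b\nu/16},\qquad\Big|\int\Gamma(x,\zeta)\omega(d\zeta)\Big|\le2\sqrt p\,e^{-b\nu}\quad(x\in B_{b/2}).\tag{4.2}$$

Next use Lemma 4.1 with the roles of the variables exchanged. Take $b\zeta$ as the first variable, $2x/b$ as the second, $\nu/2$ as the parameter, and $2\{\eta(x,\zeta)-\eta(0,\zeta)\}$ as the perturbation. The function to be represented is $e^{\nu\{z\cdot\zeta-\eta(0,\zeta)\}}$. If $\delta_2\le b/16$, it is bounded by $e^{b\nu/8}$ for $|b\zeta|\le1$. We obtain a measure $\rho$ on $B_{b/2}$ with

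$$\|\rho\|\le2e^{b\nu/8},\qquad\Big|\int\Gamma(x,\zeta)\rho(dx)-e^{\nu z\cdot\zeta}\Big|\le e^{-b\nu/4}\quad(\zeta\in B_1).\tag{4.3}$$

By (4.2), (4.3) and Fubini's theorem,

$$|v\cdot f(z)-\sigma'(B_1)|=\Big|\int e^{\nu z\cdot\zeta}\omega(d\zeta)\Big|\le4\sqrt p\,(e^{-7b\nu/8}+e^{-3b\nu/16}).$$

This is at most $1$ if $\delta_2$ is small. Since $\|\sigma'\|\le2$ and $v$ is arbitrary, $|f(z)|\le3$. ∎

## 5 An efficient estimator

The estimator is built in three steps. The moment estimator $g(Z)$ serves as a starting point, one step of Fisher scoring supplies the efficient linear term, and Section 4 removes the bias.

On the scale of $x$, the remainder after the scoring step is of order $p/n$, which may far exceed the standard error $n^{-1/2}$. The next lemma shows that this remainder is nearly constant, its standard deviation being only $O(\sqrt p/n)$.

**Lemma 5.1.** *Let $0<r\le1$ and $\Omega_r=\{H\le r/128\}$. There are constants $c,C$, depending only on $r$, such that the following holds for $p\le cn$ and $x\in B_c$. Let*

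$$\Psi(z)=\Psi_0(z)+\mu_z(X),\qquad z\in B_r,$$

*where $\Psi_0(z)\in\mathbf C$ and $\mu_z\in\mathcal H^*$ are non-random and holomorphic in $z$, both vanish at $z=\tau(x)$, and $|\Psi_0(z)|+\|\mu_z\|\le1$. Put $d=p$ if the gradient of $z\mapsto\mathrm E_x\Psi(z)$ vanishes at $\tau(x)$, and $d=n$ otherwise.*

*Then $Y=\Psi(Z)1_{\Omega_r}$ satisfies $|\mathrm E_xY|\le Cd/n$. If $x$ and $Y$ are real, then also $\operatorname{var}_xY\le Cd/n^2$.*

*Proof.* Let $\nu=hn$, where $h>0$ is small depending on $r$, and let $|x|,|s|\le h^2$. We study

$$M(s)=\mathrm E_x\{e^{ns\Psi(Z)}1_{\Omega_r}\}.$$

Put $z(w)=\tau(x)+rw/8$ and $y=8\{Z-\tau(x)\}/r$. Then $z(y)=Z$ and $z(B_6)\subseteq B_r$, and $|y|\le1/2$ on $\Omega_r$. Lemma 3.1, applied for each outcome in $\Omega_r$, gives

$$M(s)=\int_{B_1}\mathrm E_x\big[\exp\{ns\Psi(z(w))+\nu y\cdot\bar w\}1_{\Omega_r}\big]\gamma_\nu(dw)+O(e^{-\nu/5+Ch\nu}).$$

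The exponential, multiplied by $e^{n\Phi(x)}$, has modulus at most $e^{C\nu(1+H)}$. By (2.4), the indicator may be removed with error $O(e^{-\nu})$ when $h$ and $p/n$ are small.

The exponent is now affine in $X$. By (2.5) the integral becomes $G(V_s)$, where

$$hV_s(w,w')=s\Psi_0(z(w))-\zeta\cdot\tau(x)+K([x]+s\mu_{z(w)}+\partial_\zeta)-K([x]).$$

Here $\zeta=8hw'/r$, and $\partial_\zeta$ is the functional $F\mapsto\zeta\cdot\nabla F(0)$. By (2.6) the right hand side is $O(h^2+|s|)$, so $\|V_s\|_\infty\le Ch$. Lemma 3.2 gives $|G(V_s)|\ge\frac12e^{-Ch\nu}$. Fix $h$ so small that this dominates the error terms. Then $M$ has a holomorphic logarithm on $|s|\le h^2$, and

$$\log M(s)=\nu\Lambda(V_s)+O(1).$$

At the origin, $V_s$ and its $w'$-gradient vanish. Its $w$-gradient there is a multiple of the gradient of $\mathrm E_x\Psi$ at $\tau(x)$. The two parts of Lemma 3.2 therefore give $|\log M(s)|\le Cd$ in either case.

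By (2.4), $M(0)=1+O(e^{-\nu})$. Cauchy's inequality now bounds $\mathrm E_xY=M'(0)/n$. In the real case it also bounds $\operatorname{var}_x(Y\mid\Omega_r)=(\log M)''(0)/n^2$. Since $Y$ is bounded, removal of the conditioning adds only $O(e^{-\nu})$. ∎

**Theorem 5.2.** *Under Conditions 2.1 there is an estimator $\tilde\beta$ such that, for all $|\beta|\le c_0/\lambda$ and all unit vectors $v\in\mathbf R^p$:*

*(1) $|\mathrm E_\beta\tilde\beta-\beta|\le Ce^{-c/\lambda^2}$.*

*(2) $\mathrm E_\beta\big[v\cdot\{\tilde\beta-\beta-I(\beta)^{-1}D_1(\beta)\}\big]^2\le Cp\lambda^2$.*

*(3) $\mathrm E_\beta\{v\cdot(\tilde\beta-\beta)\}^2\le(1+Cp\lambda^2)\,v^TI(\beta)^{-1}v$.*

*Proof.* Write $\epsilon=p/n$. For a small absolute constant $r$ define

$$S(y)=y+\mathcal I(y)^{-1}\nabla\Phi(y),\qquad T_1=S(g(Z))1_{\Omega_r}.$$

By (2.7), $\mathrm E_xS(x)=x$. The differential of $y\mapsto\mathrm E_xS(y)$ at $y=x$ is $\mathrm{id}-\mathcal I(x)^{-1}\mathcal I(x)=0$. Hence Lemma 5.1 applies with $d=p$ to

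$$\Psi(z)=v\cdot\{S(g(z))-S(x)\}/C$$

for every complex unit vector $v$. The contribution of $S(x)$ on the complement of $\Omega_r$ is exponentially small by (2.4). It follows that the holomorphic function $\phi(x)=\mathrm E_xT_1-x$ satisfies

$$|\phi(x)|\le C_1\epsilon,\qquad x\in B_c,\tag{5.1}$$

for an absolute constant $C_1$. For real $x$ and $v$ it also follows that

$$\operatorname{var}_x[v\cdot\{T_1-S(x)\}]\le C\epsilon/n.\tag{5.2}$$

To remove the bias, let $t$ be a small absolute constant and use the variables $x/t$ and $\zeta/t^2$, with $\nu=t^3n$. In these variables $e^{n\kappa(x,\zeta)}$ has the form (4.1). By (2.6), $|\eta|\le Ct$ on $B_{6/b}\times B_{6/b}$. Apply Lemmas 4.1 and 4.2 to $\phi/(C_1\epsilon)$, and put $r'=b^2t/16$. In the original variables we obtain an entire function $f:\mathbf C^p\to\mathbf C^p$ with

$$\begin{aligned}|\mathrm E_xf(Z)-\phi(x)|&\le C\sqrt p\,e^{-bt^3n},&&x\in B_{bt},\\ |f(z)|&\le3C_1\epsilon,&&z\in B_{r'},\\ |f(Z)|&\le C\sqrt p\,e^{4nt^2H}.\end{aligned}\tag{5.3}$$

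Replacing $f(z)$ by $\{f(z)+\overline{f(\bar z)}\}/2$ preserves these bounds and makes $f(Z)$ real. Define

$$T=T_1-f(Z)1_{\Omega_{r'}},\qquad\tilde\beta=\sqrt n\,T.$$

The truncation level $a=r'/128$ is proportional to $t$, so we may choose $t$ with $4t^2\le a/64$. By (2.4) and the last line of (5.3), the truncation then changes $\mathrm E_xf(Z)$ by $O(e^{-cn})$, provided $|x|$ and $\epsilon$ are small. Thus

$$|\mathrm E_xT-x|\le Ce^{-cn},\qquad x\in B_c,\tag{5.4}$$

which proves (1).

Now let $x$ and $v$ be real. Lemma 5.1, applied to $v\cdot\{f(z)-f(\tau(x))\}/(6C_1\epsilon)$, shows that $v\cdot f(Z)1_{\Omega_{r'}}$ has variance at most $C\epsilon^2/n$. Together with (5.2) and (5.4) this gives

$$\mathrm E_x[v\cdot\{T-S(x)\}]^2\le C\epsilon/n,$$

which is (2).

Since (5.4) holds on a complex ball, it may be differentiated on a smaller one. This gives $\operatorname{cov}_x\{T,n\nabla\Phi(x)\}=\mathrm{id}+O(e^{-cn})$. By (2.7), the same covariance with $S(x)$ in place of $T$ equals $\mathrm{id}$. The cross term between $T-S(x)$ and $S(x)-x$ in the mean squared error is therefore exponentially small, and (3) follows from (2) and (2.6). ∎

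**Corollary 5.3.** *Consider a sequence of models satisfying Conditions 2.1 with $p\lambda^2\to0$. For any corresponding sequences of points $\beta$ with $|\beta|\le c_0/\lambda$ and of unit vectors $v$, the $P_\beta$-distribution of*

$$v\cdot(\tilde\beta-\beta)\big/\{v^TI(\beta)^{-1}v\}^{1/2}$$

*converges to $N(0,1)$, together with its first two moments.*

*Proof.* By (2.5), the $m$th cumulant of $v\cdot I(\beta)^{-1}D_1(\beta)$ is $O(\lambda^{m-2})$ for each fixed $m\ge3$. Its mean and variance are given by (2.7). The result now follows from Theorem 5.2 (2). ∎

The estimator depends on the centre of the ball but not on the true parameter. For $N$ independent replications the index is divided by $\sqrt N$. Thus, when the index of a single observation stays bounded and (C) holds, the corollary applies for $p=o(N)$, on a neighbourhood of fixed radius in the information norm of one observation.

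## 6 A non-linear normal regression

Let $\beta=(\theta,\psi)\in\mathbf R^{p-1}\times\mathbf R$, and observe independent variables

$$Y\sim N(\theta,\mathrm{id}),\qquad U\sim N(\psi+\lambda|\theta|^2,1).\tag{6.1}$$

The information at $0$ is the identity. For $v=(v_\theta,v_\psi)$ the random part of $D_2(v^2)$ is $2\lambda|v_\theta|^2U$, and the higher differentials are non-random. The index is therefore exactly $\lambda$, and Condition 2.1 (C) holds. The information bound for $\psi$ is $1+4\lambda^2|\theta|^2$.

**Theorem 6.1.** *Every estimator $\check\psi$ in the model (6.1) satisfies*

$$\sup_{|\beta|\le c_0/\lambda}\frac{\mathrm E_\beta(\check\psi-\psi)^2}{1+4\lambda^2|\theta|^2}\ge1+\tfrac14\min(p\lambda^2,c_0)-C\lambda^2.$$

*Proof.* We use random signs, as is customary for quadratic functionals. Let $l=\min(p-1,\lfloor c_0/\lambda^2\rfloor)$. Give the first $l$ coordinates of $\theta$ the values $\pm\sqrt s$ with independent fair signs, and set the others to zero. For $0<s<c_0/2$ and $|\psi|<c_0/(2\lambda)$ all these points lie in the ball.

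In the resulting model with parameters $(\psi,s)$, the mean of $U$ is $\psi+\lambda ls$. For $j\le l$ the score for $s$ from $Y_j$ is

$$-\tfrac12+Y_j\tanh(\sqrt s\,Y_j)/(2\sqrt s).$$

Its variance is at most $\mathrm EY_j^4/4\le1$, since $s\le1/8$. The information along the vector $(1+l\lambda^2,-\lambda)$ is therefore at most $1+l\lambda^2$. A product of cosine-squared priors on the two intervals has information at most $C\lambda^2$ along this vector.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the squared derivative of $\psi$ along the vector, divided by the sum of the average model information and the prior information. The risk is thus at least

$$\frac{(1+l\lambda^2)^2}{1+l\lambda^2+C\lambda^2}\ge1+(l-C)\lambda^2.$$

On the support of the prior, $1+4\lambda^2|\theta|^2\le1+l\lambda^2/2\le2$, and the result follows. ∎

Hence the excess in Theorem 5.2 (3) has the right order for large $p$. If $\lambda\to0$ while $p\lambda^2$ stays away from zero, no estimator is uniformly efficient on the ball in this model. Particular models may of course tolerate a larger dimension.

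## 7 A model in which maximum likelihood fails

We now enlarge the model (6.1) by a random matrix that enters the observed information. Its distribution is governed by a hidden sign. The sign has very little effect on the cumulants in (2.1), which involve quadratic forms of the matrix, but a much larger effect on its spectrum.

Let $m\to\infty$ through the even integers, and put

$$\ell=m^m,\qquad n=m\ell,\qquad q=\lceil12n/\sqrt m\rceil,\qquad p=q+1,\qquad\epsilon=q/n.$$

In this section $n$ will only be comparable with $\lambda^{-2}$.

Let $\xi=\pm1$ be a fair sign. Given $\xi$, let $J_1,\dots,J_\ell$ be independent with point probabilities

$$\pi_j^\xi=2^{-m}\binom mj\{1+\xi(-1)^j\},\qquad j=0,\dots,m.$$

These are the even and odd halves of a binomial distribution, a familiar pair with matching moments. Put $b_j=j/m$. With independent standard normal vectors $Y_{ij},Y'_{ij}\in\mathbf R^q$, define

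$$A=\frac1{2n}\sum_{i=1}^\ell\sum_{j\ne J_i}b_j\,(Y_{ij}Y_{ij}^T+Y'_{ij}Y_{ij}'^{\,T}).\tag{7.1}$$

Under $P_0$ we observe $A$ together with independent variables $Z\sim N(0,\mathrm{id}/n)$ in $\mathbf R^q$ and $U\sim N(0,1/n)$. For $\beta=(\theta,\psi)=\sqrt n\,(x,t)$ with $|x|<1/2$, let $P_\beta$ have density $e^{n\Phi}$ with respect to $P_0$, where

$$\Phi(x,t)=x\cdot Z-\tfrac12|x|^2+(t+|x|^2)U-\tfrac12(t+|x|^2)^2+x^TAx-k(|x|^2),\tag{7.2}$$

$$k(u)=\frac1m\Big\{\log(1-u/2)-\sum_{j=0}^m\log(1-b_ju)\Big\}.$$

Notice that $k'(0)=1/2$, and that $k''$ is bounded on $[0,1/4]$ uniformly in $m$.

**Lemma 7.1.** *Formula (7.2) defines an analytic curved exponential family. At $0$ its information is the identity, and its index satisfies $n^{-1/2}\le\lambda\le Cn^{-1/2}$.*

*Proof.* Let $M$ be a complex symmetric matrix of trace norm at most $1/4$, and put $d(b)=\det(\mathrm{id}-bM)$. Then

$$\mathrm Ee^{n\operatorname{tr}MA}=\tfrac12\{(Q_0+Q_1)^\ell+(Q_0-Q_1)^\ell\}\prod_{j=0}^md(b_j)^{-\ell},\tag{7.3}$$

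where

$$Q_0=2^{-m}\sum_j\binom mjd(b_j),\qquad Q_1=2^{-m}\sum_j(-1)^j\binom mjd(b_j).$$

For $M=xx^T$ we have $Q_0=1-|x|^2/2$ and $Q_1=0$. Thus (7.2) is correctly normalized.

In general the moduli of the eigenvalues of $M$ sum to at most $1/4$. On $[0,1]$, therefore, $|d-1|\le e^{1/4}-1<0.3$ and $|d^{(m)}|\le4^{-m}e^{1/4}$. Since $2^mQ_1$ is an $m$th difference of $d$ with step $1/m$, it follows that

$$\ell\,|Q_1/Q_0|\le2\cdot8^{-m}.$$

Hence (7.3) has a holomorphic logarithm, bounded by $Cn$.

Take $M=\sum_{j\le l}t_jv_jv_j^T$ with real unit vectors $v_j$ and $|t_j|\le1/(4l)$. Cauchy's inequality gives

$$|\operatorname{cum}(v_1^TAv_1,\dots,v_l^TAv_l)|\le C(4l)^ln^{1-l}\le(l-1)!\,C^ln^{1-l}.$$

The score is $\sqrt n\,(Z,U)$. Up to a constant, $D_2(v^2)$ equals $2v_\theta^TAv_\theta+2|v_\theta|^2U$, and the higher differentials are non-random. Thus (2.1) holds with $\lambda=Cn^{-1/2}$. The covariance of $D_1$ and $D_2$ gives the lower bound. ∎

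Since $\log p\sim m\log m$, the lemma shows that

$$p\lambda^2\asymp m^{-1/2}\asymp(\log\log p/\log p)^{1/2}\to0.$$

Conditions 2.1 hold for large $m$, so Corollary 5.3 provides an efficient estimator.

Let $\hat\beta=(\hat\theta,\hat\psi)$ be the local maximum likelihood estimator on the ball $|\beta|\le\delta/\lambda$, where $\delta>0$ is fixed and sufficiently small. The information bound for $\psi$ at $0$ is $1$.

**Theorem 7.2.** *For every sequence of constants $a_m$ and every fixed $L$,*

$$\limsup_{m\to\infty}P_0\{|\hat\psi-a_m|\le L\}\le\tfrac12.$$

*The same is true with $a_m(\hat\beta)$ in place of $a_m$, for any functions $a_m$ whose Lipschitz constants are $o(\sqrt p\,\lambda)$.*

*Proof.* Apply (2.4) to this model. Since $p\lambda^2\to0$, the variable $H$ tends to zero in probability, and hence so does the operator norm $\|A-\frac12\mathrm{id}\|$. On the ball, the second differential of $\Phi$ differs from $-\mathrm{id}$ by at most $C\delta+o_P(1)$. The gradient at $0$ has norm $O_P(\sqrt\epsilon)$.

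With probability tending to one, $\hat\beta=\sqrt n\,(\hat x,\hat t)$ is therefore the unique stationary point in the ball, and $\hat u=|\hat x|^2=O_P(\epsilon)$. The likelihood equations read

$$\hat t=U-\hat u,\qquad\hat x=\tfrac12(\hat z-A)^{-1}Z,\qquad\hat z=\tfrac12+k'(\hat u).\tag{7.4}$$

We first approximate the resolvent, by the leave-one-out argument used for sample covariance matrices (Silverstein and Bai, 1995). Condition on $\xi$. Write (7.1) as $n^{-1}\sum_{\alpha=1}^{2n}c_\alpha Y_\alpha Y_\alpha^T$, where $0\le c_\alpha\le1/2$, and let $A_\alpha$ be $A$ without its $\alpha$th term.

Let $\mathcal E$ be the event that $\|A-\frac12\mathrm{id}\|\le1/16$ and $|Y_\alpha|^2\le n/16$ for all $\alpha$. Its probability tends to one. For complex $z$ with $|z-1|\le1/4$, the resolvents of $A$ and of all the $A_\alpha$ have norm at most $8$ on $\mathcal E$. Put

$$s=n^{-1}\operatorname{tr}(z-A)^{-1},\qquad s_\alpha=n^{-1}Y_\alpha^T(z-A_\alpha)^{-1}Y_\alpha.$$

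On $\mathcal E$ we have $|s|\le8\epsilon$ and $|s_\alpha|\le1/2$. The Sherman–Morrison formula gives

$$\epsilon=zs-\frac1n\sum_\alpha\frac{c_\alpha s_\alpha}{1-c_\alpha s_\alpha}.$$

The traces of the two resolvents differ by $O(1)$ on $\mathcal E$. The variance formula for a normal quadratic form, applied conditionally on $A_\alpha$, therefore gives $\mathrm E\{|s_\alpha-s|1_{\mathcal E}\}\le Cn^{-1/2}$. The empirical frequencies $\hat\pi_j$ of the $J_i$ satisfy

$$m^{-1}\mathrm E\sum_j|\hat\pi_j-\pi_j^\xi|\le m^{-1}\{(m+1)/\ell\}^{1/2}\le Cn^{-1/2}.$$

Hence $\epsilon=s\{z-R_\xi(s)\}$, up to an error whose absolute mean on $\mathcal E$ is $O(n^{-1/2})$, where

$$R_\xi(s)=\frac1m\sum_j(1-\pi_j^\xi)\frac{b_j}{1-b_js/2},\qquad R_\xi(0)=\tfrac12.$$

For large $m$ the mapping $s\mapsto\epsilon/\{z-R_\xi(s)\}$ sends the disc $|s|\le8\epsilon$ into itself, with Lipschitz constant $O(\epsilon)$. Its fixed point $s_\xi(z)$ is holomorphic in $z$, and $\mathrm E\{|s-s_\xi(z)|1_{\mathcal E}\}\le Cn^{-1/2}$.

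Since $Z$ is independent of $A$, the same bound holds with $Z^T(z-A)^{-1}Z$ in place of $s$. Put $h_\xi=-s_\xi'/4$. By Cauchy's formula,

$$\sup_{|z-1|\le1/8}\big|\tfrac14Z^T(z-A)^{-2}Z-h_\xi(z)\big|=O_P(n^{-1/2}),$$

and $|h_\xi'|\le C\epsilon$ on the same disc. Thus (7.4) yields

$$\hat u=h_\xi\big(\tfrac12+k'(\hat u)\big)+O_P(n^{-1/2}).\tag{7.5}$$

Next we compare the two signs, for real $z$. Here $\epsilon\le s_\xi\le8\epsilon$. Differentiation of $z=\epsilon/s_\xi+R_\xi(s_\xi)$ gives

$$1/(4h_\xi)=\epsilon/s_\xi^2-R_\xi'(s_\xi).\tag{7.6}$$

The right hand side lies in $(0,1/\epsilon]$ for large $m$, so $h_\xi\ge\epsilon/4$. Furthermore,

$$R_-(s)-R_+(s)=\frac{2^{1-m}}m\sum_{l\ge0}(s/2)^l\sum_j(-1)^j\binom mjb_j^{\,l+1}.$$

As $m$ is even, the inner sum is an $m$th forward difference of $b^{l+1}$. It is non-negative, and for $l=m-1$ it equals $m!/m^m\ge e^{-m}$.

Thus $R_-\ge R_+$ on $[0,8\epsilon]$, and monotonicity of the fixed point mapping gives $s_-\ge s_+$. Since $R_-'$ is increasing, (7.6) implies

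$$\frac1{4h_+}-\frac1{4h_-}\ge(R_--R_+)'(s_+)\ge(4e)^{-m}\epsilon^{m-2}.$$

Consequently

$$\sqrt n\,(h_--h_+)\ge\frac{\sqrt n}4\Big(\frac\epsilon{4e}\Big)^m\ge\frac14\Big(\frac3e\Big)^m\to\infty.\tag{7.7}$$

Finally we couple the two conditional distributions of $\hat\beta$, disregarding events whose probability tends to zero. Given $\xi$, the distribution of $(Z,A)$ is invariant under rotations and independent of $U$. By (7.4) we may therefore give $\hat\beta_+$ and $\hat\beta_-$ the same $U$ and the same direction of $\hat x$.

The function of $\hat u$ on the right of (7.5) has Lipschitz constant $O(\epsilon)$ near zero. Hence (7.5) and (7.7) give

$$|\hat\psi_+-\hat\psi_-|=\sqrt n\,|\hat u_+-\hat u_-|\to\infty\quad\text{in probability.}$$

With probability tending to one we also have $\hat u_\pm\ge\epsilon/5$, and therefore

$$|\hat\beta_+-\hat\beta_-|\le C\epsilon^{-1/2}|\hat\psi_+-\hat\psi_-|.$$

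If $a_m$ has Lipschitz constant $o(\sqrt\epsilon)$, the two values of $\hat\psi-a_m(\hat\beta)$ thus also drift apart. With probability tending to one, at most one of them lies in $[-L,L]$. Averaging over $\xi$ proves the theorem. ∎

The second assertion covers bias corrections of the natural size. By (5.1) and Cauchy's inequality, the bias of the one-step estimator has Lipschitz constant $O(p\lambda^2)$, which is $o(\sqrt p\,\lambda)$.

The example also shows where the two estimators part. Maximum likelihood inverts the observed information in (7.4), and so responds to spectral moments of $A$ of order $m$, where the hidden sign appears. The estimator of Section 5 inverts only the expected information and, apart from the truncations, is linear in $A$.
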